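\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\D}{\partial}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\tl}[1]{\widetilde{#1}}
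\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gcrd}{gcrd}
\DeclareMathOperator{\Res}{Res}

\title{Structured Approximate Factorization of Differential Polynomials
  is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Approximate factorization of differential (Ore) polynomials is studied in the
  Euclidean coefficient norm, under real perturbations that preserve the
  structure of the input. We prove that there is an operator of order two, with
  coefficients in $\ZZ[t]$, whose distance to the reducible operators supported
  on the same monomials is a non-computable real number.

  We then allow every perturbation that does not raise the degree of any
  coefficient, as in the approximate Greatest Common Right Divisor (GCRD)
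  problem of Giesbrecht, Haraldson and Kaltofen. In this model the distance to a
  pair with a common right factor of prescribed order, which is the square root
  of the infimum of their objective function, can be non-computable for inputs
  of degree one in $t$. So can the distance from one operator to those with a
  right factor of prescribed order, or to products of first-order factors.

  In each case the examples are all the rational points of an open set of inputs
  with fixed support, and no algorithm approximates the distance within a
  constant factor. The proofs use the pattern of zero coefficients of the input.
  The case of a single uniform degree bound remains open.
\end{abstract}

\section{Introduction}

Algorithms for factoring a linear differential operator with exact coefficients
go back to \citet{Beke94}. \citet{Gri90} analyses the complexity of the problem,
\citet{Hoe97} gives a practical method, and \citet{BRS21} bound the degrees of
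the factors in terms of the local exponents. The symbolic-numeric algorithms of
\citet{vdH07} and \citet{CGM22} compute numerically, but their input is exact.

For commutative polynomials with inexact coefficients one asks instead for the
nearest input that factors, or that has a common divisor; see \citep{KarLak98}
and \citep{Kal00}. \citet{KalMay03} compute lower bounds for the distance to a
reducible polynomial, the \emph{radius of irreducibility}, and \citet{KYZ06}
treat common divisors under linear constraints on the perturbation. For rational
input all these distances are algebraic numbers, which quantifier elimination
computes. Only efficiency is at issue.

\citet{GHK20} began to carry this theory over to differential polynomials. They
define the approximate GCRD problem and attack it by minimizing
\begin{equation}\label{eq:Phi}
  \Phi(h,f^*,g^*)=\norm{f-f^*h}^2+\norm{g-g^*h}^2
\end{equation}
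over $h$ of a fixed order $D$ and co-factors $f^*,g^*$ with rational function
coefficients. They give conditions for a minimum to exist and for Newton
iteration to converge locally, and they name approximate factorization as a next
goal.

In this paper we show that, for structured perturbations, this goal has no
general algorithmic solution. One fixed equation $ay''+by'+cy=0$ with
$a,b,c\in\ZZ[t]$ can have a radius of irreducibility, under perturbations of its
non-zero terms, whose digits solve the halting problem. The infimum of
\eqref{eq:Phi}, in the perturbation model of \citet{GHK20}, can be just as bad.

The closest earlier result that we know is the observation, recorded by
\citet{Bou99} and credited to J.-A.~Weil, that one cannot decide whether a
linear differential equation with parameters has a polynomial solution for some
values of the parameters; see also \citep{Abr10}. We borrow its central idea,
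which is that local exponents can serve as integer unknowns. There, however, a
Diophantine equation is written into the way the coefficients depend on the
parameters. Here the coefficients move independently, so the equation has to be
enforced by factorizability itself. Positive results on families concern fixed
exponents \citep{Sin93} or sufficiently general parameters \citep{FGL24}. Our
examples lie where singular points collide and exponents are unbounded.

The remainder of this section fixes notation and states the results.
Section~\ref{sec:dist} shows that a set which locally resembles a suitable
Diophantine set has non-computable distances. Section~\ref{sec:encode} encodes
an arbitrary polynomial equation in the support of a product of operators.
Section~\ref{sec:two} treats order two. Its main step is a gap theorem that is
uniform in the degree of the factor. Section~\ref{sec:one} treats degree one and
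common right divisors.

\subsection{Preliminaries}

We work in $\RR(t)[\D]$, where $\D y=y\D+y'$. The \emph{order} of
$f=\sum f_i\D^i$ is its degree in $\D$, and its \emph{adjoint} is
$f^\dagger=\sum(-\D)^if_i$. An operator is \emph{reducible} if it is a product
of two operators of lower order. For $f=\sum f_{ij}t^j\D^i$ we put
$\norm{f}^2=\sum f_{ij}^2$. The \emph{support} of $f$ is the set of monomials
$t^j\D^i$ with $f_{ij}\ne0$, and $f$ is \emph{primitive} if the $f_i$ have no
common root. We write $[t^j]p$ for the coefficient of $t^j$ in $p$.

\begin{definition}
  For $f\in\RR[t][\D]$, let $\cW_{\rm supp}(f)$ be the real span of the support
  of $f$. Let $\cW_{\deg}(f)$ be the space of all $\tl f\in\RR[t][\D]$ with
  $\deg\tl f_i\le\deg f_i$ for every $i$, where $\deg 0=-\infty$.
\end{definition}

The second space is the one in the Main Problem of \citet{GHK20}. The first
expresses that absent terms are known to be zero. It is one of the closed
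constraints allowed in their existence theorem.

\medskip\noindent
\textbf{Main Problem: Approximate Factorization.}
Given $f,g\in\QQ[t][\D]$ and $D$, compute the following to a given accuracy.
Throughout, $\tl f$ and $\tl g$ have the same orders as $f$ and $g$.
\begin{itemize}
\item[(i)] $\rad(f)$, the infimum of $\norm{f-\tl f}$ over the reducible
  $\tl f\in\cW_{\rm supp}(f)$.
\item[(ii)] $\delta_D(f)$, the infimum of $\norm{f-\tl f}$ over the
  $\tl f\in\cW_{\deg}(f)$ with a right factor of order $D$.
\item[(iii)] $\delta_{\rm split}(f)$, the infimum of $\norm{f-\tl f}$ over the
  $\tl f\in\cW_{\deg}(f)$ that are products of first-order elements of
  $\CC(t)[\D]$.
\item[(iv)] $\delta_D(f,g)$, the infimum of
  $(\norm{f-\tl f}^2+\norm{g-\tl g}^2)^{1/2}$ over the pairs in
  $\cW_{\deg}(f)\times\cW_{\deg}(g)$ with a common right factor of order $D$.
\end{itemize}

Factors in (i), (ii) and (iv) are taken in $\RR(t)[\D]$; the proofs apply
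equally to $\CC(t)[\D]$. The number $\delta_D(f,g)^2$ is the infimum of
\eqref{eq:Phi} when $f^*h$ and $g^*h$ keep the degree structure of $f$ and $g$.
A real number is \emph{computable} if some algorithm approximates it to every
requested accuracy.

\begin{theorem}\label{thm:A}
  There is a primitive $f\in\ZZ[t][\D]$ of order two such that $\rad(f)$ is not
  computable.
\end{theorem}

\begin{theorem}\label{thm:B}
  Each of $\delta_D(f)$, $\delta_{\rm split}(f)$ and $\delta_D(f,g)$ is
  non-computable for some $D$ and some input in $\ZZ[t][\D]$ of degree one in
  $t$. In the last case one can take $\gcrd(f,g)=1$.
\end{theorem}

\begin{theorem}\label{thm:C}
  The following hold for $\rad$ on inputs of order two, and for each of the
  other three distances on inputs of degree one in $t$.
  \begin{itemize}
  \item[(i)] For some fixed support and $D$, there is a non-empty open set of
    inputs with this support on which the infimum is never attained, and at
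    whose rational points it is never computable.
  \item[(ii)] For some fixed support and $D$, no algorithm approximates the
    distance within a constant factor on all rational inputs with this support.
  \end{itemize}
\end{theorem}

Order two is the least order in which factorization makes sense, and degree zero
is the commutative case. Note that the common factor in (iv) need not be the
greatest one. Having a GCRD of order \emph{at least} $D$ is a rank condition on
the differential Sylvester matrix, so the distance to such pairs is algebraic.
For commutative polynomials over $\CC$ the two formulations agree.
Theorem~\ref{thm:B} shows how far apart they are for differential polynomials.

\section{From Diophantine Sets to Distances}\label{sec:dist}

In this section we isolate the local property from which all three theorems
follow. Write $z=(\tau,\xi)$ with $\xi=(\xi_1,\dots,\xi_k)$ and $k\ge1$.
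Throughout the paper $F\in\ZZ[z]$ satisfies $F(\tau,0)=0$ identically, $\omega$
is a real number, $z^\circ=(\omega,0)$, and
\[
  \Lambda_F=\{z\in\RR^{1+k}: F(z)=0,\ \ \xi_j\ne0 \text{ and }
  1/\xi_j\in\ZZ \text{ for all } j\}.
\]

\begin{definition}\label{def:model}
  Let $\cW$ be a coordinate subspace of a Euclidean space. A set
  $\cR\subseteq\cW$ \emph{models} $(F,\omega)$ if there are a polynomial map
  $\Psi(z,\gamma)$ over $\QQ$ into that Euclidean space and a rational vector
  $\gamma^\circ$ such that, with $\theta^\circ=(z^\circ,\gamma^\circ)$ and
  $f^\circ=\Psi(\theta^\circ)$:
  \begin{itemize}
  \item[(M1)] the Jacobian of $\Psi$ is injective at $\theta^\circ$, and
    $\Psi(\tau,0,\gamma)\in\cW$ for all $\tau,\gamma$;
  \item[(M2)] $\Psi(z,\gamma)\in\cR$ whenever $z\in\Lambda_F$ and $(z,\gamma)$
    is near $\theta^\circ$;
  \item[(M3)] every $\tl f\in\cR$ near $f^\circ$ equals $\Psi(z,\gamma)$, where
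    $z\in\Lambda_F$ and $(z,\gamma)\to\theta^\circ$ as $\tl f\to f^\circ$.
  \end{itemize}
\end{definition}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich
\citep[see][]{Mat93}.

\begin{fact}\label{fact:dprm}
  Every recursively enumerable subset of $\ZZ^n$ is a coordinate projection of
  the set of integer zeros of a polynomial over $\ZZ$.
\end{fact}

\begin{lemma}\label{lem:dioph}
  Let $\cE\subseteq\QQ\times\ZZ_{>0}$ be recursively enumerable. There is an $F$
  with the following properties.
  \begin{itemize}
  \item[(i)] If $(\tau,\xi)\in\Lambda_F$, then $(\tau,n)\in\cE$ for some $n$
    with $\max|\xi_j|\le n^{-2}$.
  \item[(ii)] If $(\tau,n)\in\cE$, then $(\tau,0)$ is in the closure of
    $\Lambda_F$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Choose $P\in\ZZ[y_1,\dots,y_{k-1}]$ such that $(y_1,y_2,y_3)$ extends to an
  integer zero exactly when $y_2>0$ and $(y_1/y_2,y_3)\in\cE$. We may assume
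  that $k>4$ and that $y_{k-1}$ does not occur in $P$. Substitute
  $y_j=1/\xi_j-1/\xi_k$ into
  \[
    P(y)^2+(y_2\tau-y_1)^2+\bigl(1/\xi_k-2\norm{y}^2\bigr)^2
  \]
  and multiply by a high power of $\xi_1\cdots\xi_k$ to obtain $F$. The points
  of $\Lambda_F$ correspond to the integer zeros $y$ of $P$, with
  $\tau=y_1/y_2$, and they satisfy $1/\xi_j\ge\norm{y}^2\ge y_3^2$. This gives
  (i). Letting $y_{k-1}\to\infty$ gives (ii).
\end{proof}

Let $\HH\subset\ZZ_{>0}$ be the halting set. As in \citep{Spe49}, the number
$\omega_\HH=-\sum_{i\in\HH}4^{-i}$ is the limit of a computable decreasing
sequence of rationals, and approximations to it decide $\HH$.

\begin{proposition}\label{prop:number}
  There is an $F$ such that, whenever $\cR\subseteq\cW$ models $(F,\omega_\HH)$,
  there is a non-empty open subset of $\cW$ on which $\dist(f,\cR)$ is not
  attained, and at whose rational points it is not computable.
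\end{proposition}

\begin{proof}
  Write $\omega=\omega_\HH$ and apply Lemma~\ref{lem:dioph} to
  $\cE=\{(\tau,n):\tau-1/n>\omega\}$. Then $z^\circ$ is in the closure of
  $\Lambda_F$, and
  \begin{equation}\label{eq:cusp}
    \tau>\omega,\qquad \max|\xi_j|\le(\tau-\omega)^2\qquad\text{on }\Lambda_F.
  \end{equation}
  Put $\psi(\tau,\gamma)=\Psi(\tau,0,\gamma)$. By (M1) there is $\nu\in\cW$
  that, at $(\omega,\gamma^\circ)$, is orthogonal to the $\gamma$-derivatives of
  $\psi$ and has inner product $1$ with the $\tau$-derivative. By (M1), (M3) and
  \eqref{eq:cusp}, every $\tl f\in\cR$ near $f^\circ$ satisfies
  \[
    \langle\nu,\tl f-f^\circ\rangle=\tau-\omega+O(\norm{\tl f-f^\circ}^2)
    \ge-c\norm{\tl f-f^\circ}^2
  \]
  for a constant $c>0$. After enlarging $c$ the lower bound holds on all of
  $\cR$. With $f^1=f^\circ-\nu/(4c)$ it follows that
  \begin{equation}\label{eq:margin}
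    \norm{\tl f-f^1}^2\ge\norm{f^\circ-f^1}^2+\tfrac12\norm{\tl f-f^\circ}^2
    \qquad(\tl f\in\cR).
  \end{equation}

  Let $J_f(\tau,\gamma)=\norm{\psi(\tau,\gamma)-f}^2$. The $\tau$-derivative of
  $J_{f^1}$ at $(\omega,\gamma^\circ)$ is $1/(2c)$. Choose a compact box
  $I\times\Gamma$ around $(\omega,\gamma^\circ)$, with rational corners, on
  which the $\tau$-derivative of $J_f$ is at least $1/(4c)$ for all $f$ near
  $f^1$. By (M2) we may assume that $\psi(\omega,\Gamma)$ lies in the closure of
  $\cR$. The function $\Delta_f(\tau)=\min_{\gamma\in\Gamma}J_f(\tau,\gamma)$ is
  strictly increasing on $I$, and $\dist(f,\cR)^2\le\Delta_f(\omega)$.

  If $\tl f=\Psi(\tau,\xi,\gamma)\in\cR$ lies in a small enough neighbourhood of
  $f^\circ$, which does not depend on $f$, then \eqref{eq:cusp} gives
  \[
    \norm{\tl f-f}^2\ge J_f(\omega,\gamma)+\frac{\tau-\omega}{4c}
    -O\bigl((\tau-\omega)^2\bigr)>\Delta_f(\omega).
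  \]
  By \eqref{eq:margin}, once $f$ is close enough to $f^1$, all other points of
  $\cR$ are farther from $f$ than $f^\circ$ is. Hence
  $\dist(f,\cR)^2=\Delta_f(\omega)$, and the distance is not attained.

  For rational $f$ and rational $\tau\in I$ the number $\Delta_f(\tau)$ is
  computable, uniformly in $\tau$, and differs from $\Delta_f(\omega)$.
  Approximations to $\dist(f,\cR)$ therefore decide whether $\tau<\omega$, and
  so they decide $\HH$.
\end{proof}

\begin{proposition}\label{prop:factor}
  There is an $F$ such that, whenever $\cR\subseteq\cW$ models $(F,0)$, no
  algorithm approximates $\dist(f,\cR)$ within a constant factor for all
  rational $f\in\cW$ whose coordinates in $\cW$ are all non-zero.
\end{proposition}

\begin{proof}
  Take $\cE=\{(1/i,1):i\in\HH\}$ and $f_i=\Psi(1/i,0,\gamma^\circ)$, with $i$
  large. If $i\in\HH$, then $\dist(f_i,\cR)=0$ by (M2). If $i\notin\HH$, then
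  $|\tau-1/i|\ge1/(2i^2)$ on $\Lambda_F$. Since $\Psi$ is bi-Lipschitz near
  $\theta^\circ$, (M3) gives $\dist(f_i,\cR)\ge c/i^2$ for a constant $c>0$.
  Move $f_i$ by at most $i^{-3}$ to make its coordinates non-zero. Comparing the
  output of the algorithm with $i^{-5/2}$ would decide whether $i\in\HH$ for all
  large $i$.
\end{proof}

\section{Encoding Equations via Supports}\label{sec:encode}

Fix $F$ and $\omega$. We now construct operators $\Psi=XGY$, where $X$ and $Y$
are sparse polynomials in $t$ and $G$ is an operator of small degree. The zero
coefficients of the product will force $G$ to remain in a prescribed family and
its parameter $z$ to satisfy $F(z)=0$. The integrality of the $1/\xi_j$ will
come from the choice of $G$ in Sections~\ref{sec:two} and~\ref{sec:one}.

\subsection{Construction of the Family}

\begin{definition}\label{def:core}
  A \emph{core} of order $\ell\in\{1,2\}$ consists of lists
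  $\cB_0,\dots,\cB_\ell$ in $\ZZ[z,t]$ and a family $G$, as follows. Each list
  is linearly independent at $z=z^\circ$, and its members have degree at most
  $e$ in $t$. The list $\cB_\ell$ has one member, $v=\sum_{j=o}^e v_j(z)t^j$,
  and $v_o(z^\circ)v_e(z^\circ)\ne0$. Let $\cG(z,\lambda)$ be the real span of
  the operators $p(z,\lambda t)\D^i$ with $p\in\cB_i$.

  The family $G(z,\lambda,\kappa)\in\cG(z,\lambda)$ is polynomial over $\ZZ$ in
  its parameters, and is linear in the vector $\kappa$, injectively so at
  $(z^\circ,1)$. For a given rational $\kappa^\circ$, the operator
  $G^\circ=G(z^\circ,1,\kappa^\circ)$ has leading coefficient
  $v^\circ=v(z^\circ,t)$, and both $G^\circ$ and its adjoint are primitive.
\end{definition}

Near $z^\circ$, a polynomial $p$ of degree at most $e$ lies in the span of
$\cB_i$ exactly when certain minors vanish. Each minor is linear in $p$, so it
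equals $[t^e](\mu p)$ for some $\mu\in\ZZ[z,t]$. Let $\cT_i$ be the set of these
$\mu$. Every $\tl G=\sum\tl G_i\D^i$ in $\cG(z,\lambda)$ satisfies
\begin{equation}\label{eq:test}
  [t^e]\bigl(\mu(z,\lambda t)\,\tl G_i\bigr)=0
  \qquad(0\le i\le\ell,\ \mu\in\cT_i).
\end{equation}
The converse holds if $\deg_t\tl G\le e$ and $(z,\lambda)$ is near
$(z^\circ,1)$.

The next lemma is von Staudt's arithmetic of points and lines, which also
underlies the universality theorems of \citet{Mne88} and \citet{Vak06}.

\begin{lemma}\label{lem:staudt}
  Start from the \emph{initial points}
  \[
    (1,0,0),\ (0,1,0),\ (0,0,1),\ (1,1,1),\ (1,\tau,0),\ (1,\xi_j,0),\ (1,t,0)
  \]
  in $\ZZ[z,t]^3$. Form lines as cross products of two points, and points as
  cross products of two lines, up to sign. Then every point $(1,\mu,0)$ with
  $\mu\in\ZZ[z,t]$ can be constructed using only vectors that have a coordinate
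  equal to $\pm1$.
\end{lemma}

\begin{proof}
  Write $(a,b)$ for the point $(1,a,b)$. We may join such a point to a direction
  $(0,0,1)$ or $(0,1,m)$, and join the origin to $(1,m)$. We may intersect a
  non-vertical line with a vertical line or with the line at infinity, and a
  horizontal line with a line of slope one. Each of these cross products has a
  coordinate $\pm1$.

  Horizontal lines, vertical lines and the diagonal lead from $(a,0)$ to $(0,a)$
  and $(1,a)$, and from any $(b,a)$ back to $(a,0)$. Given $(a,0)$, $(b,0)$ and
  $(c,0)$, the line through the origin and $(1,a)$ gives the direction
  $(0,1,a)$. Its parallel through $(0,c)$ meets the vertical through $(b,0)$ in
  $(b,ab+c)$. The line of slope one through $(0,1)$ gives $(-1,0)$. Finally,
  $\ZZ[z,t]$ is generated from $0$, $\pm1$ and the variables by the operation
  $ab+c$.
\end{proof}

Fix one construction that contains $(1,\mu,0)$ for $\mu=F$ and for all
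$\mu\in\bigcup\cT_i$. Number its points $\bp^0,\dots,\bp^{n-1}$ and its lines
$\bl^0,\bl^1,\dots$ so that the last point is $(0,0,1)$ and the last line is
$(1,0,0)$. Coordinates are indexed by $0,1,2$. Let $d$ bound their degrees in
$t$, and put $L=2d+5e+9$ and $q=t^L$. With all vectors evaluated at
$(z,\lambda t)$, define
\begin{align*}
  U&=\sum_i\eta_i\,q^{5i}\bigl(\bp^i_0+\eps_1\bp^i_1q+\eps_2\bp^i_2q^2\bigr),\\
  V&=\sum_j\eta'_j\,q^{5nj}
     \bigl(\eps_1\bl^j_2+\eps_2\bl^j_1q+\eps_1\eps_2\bl^j_0q^2\bigr),
\end{align*}
where the $\eta_i,\eta'_j,\eps_1,\eps_2$ are further parameters. We call the
coefficients of the powers of $q$ \emph{blocks}. The block of $UV$ at
$q^{5i+5nj+2}$ is
\begin{equation}\label{eq:incidence}
  \eta_i\eta'_j\eps_1\eps_2\,\langle\bp^i,\bl^j\rangle .
\end{equation}

Put $C=\deg_tU+\deg_tV+2e$, $K=3C+3e+3$, $E=K+C$ and $W=t^KV$. For an integer
$N>E$, and $\gamma=(\lambda,\kappa,\eps,\eta,\eta')$, let
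\begin{equation}\label{eq:Psi}
  \Psi(z,\gamma)=X\,G(z,\lambda,\kappa)\,Y,\qquad X=1+t^NU,\quad Y=1+t^NW.
\end{equation}
Let $\cW$ be the span of those monomials $t^j\D^i$ whose coefficient in $\Psi$
does not vanish identically on the real set $F(z)=0$. The base point
$\gamma^\circ$ has $\lambda=\eps_1=\eps_2=1$ and $\kappa=\kappa^\circ$. Its
entries $\eta_i$ share one non-zero rational value, and so do its entries
$\eta'_j$. These two values and $N$ will be chosen later. A superscript $\circ$
denotes evaluation at $\theta^\circ$.

Condition (M1) holds. Indeed, $G$, $UG$ and $Gt^{N+K}V$ are read off from
disjoint ranges of monomials of $\Psi$. A tangent vector killed by the Jacobian
therefore fixes $G$, $U$ and $V$ to first order. The initial points then
determine $\eps,z,\lambda$, the coordinates $\pm1$ determine $\eta,\eta'$, and
$G$ determines $\kappa$.

\subsection{Rigidity}

Every $\tl f\in\cW$ can be written uniquely as
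\begin{equation}\label{eq:lift}
  \tl f=\tl G+s\tl f_{(1)}+s^2\tl f_{(2)},\qquad s=t^N,
\end{equation}
where the three operators have degree at most $E$ in $t$. We may regard $s$ as
an indeterminate with $s'=Ns/t$, so that $\tl f$ and $\tl f^\dagger$ have
coefficients in $\RR(t)[s]$. We say that such an operator \emph{has
  $s$-content} if its coefficients have a common factor of positive degree in
$s$.

\begin{proposition}\label{prop:rigid}
  Let $\tl f\in\cW$ be near $f^\circ$, and suppose that $\tl f$ and
  $\tl f^\dagger$ both have $s$-content. Then $\tl f=X\tl GY$, with $X$ and $Y$
  as in \eqref{eq:Psi}, for real parameters $z,\lambda,\eps,\eta,\eta'$ that
  tend to their base values as $\tl f\to f^\circ$. Moreover $F(z)=0$ and
  $\tl G\in\cG(z,\lambda)$.
\end{proposition}

\begin{proof}
  \emph{Step 1: factoring out the contents.} Write
  $\tl f=\tl c\,\D^\ell+\tl b\,\D^{\ell-1}+\cdots$. Up to sign, the first two
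  coefficients of $\tl f^\dagger$ are $\tl c$ and $\ell\tl c\,'-\tl b$. The
  quadratic $c^\circ=v^\circ(1+sU^\circ)(1+sW^\circ)$ is coprime to its
  derivative in $\RR(t)[s]$, because $U^\circ$ and $W^\circ$ are distinct
  non-zero polynomials. The same is then true of $\tl c$. So the contents of
  $\tl f$ and $\tl f^\dagger$ are coprime divisors of $\tl c$, and we may write
  them as $\tl X=1+s\tl U$ and $\tl Y=1+s\tl W$ with $\tl U,\tl W\in\RR(t)$.

  The denominators in $\tl X^{-1}\tl f\,\tl Y^{-1}$ divide both $\tl X$ and a
  power of $\tl Y$. Its coefficients thus lie in $\RR(t)[s]$. They have degree
  zero in $s$, since those of $\tl f\,\tl Y^{-1}$ have degree at most one.
  Setting $s=0$ gives $\tl f=\tl X\tl G\tl Y$.

  \emph{Step 2: separating $\tl U$ from $\tl W$.} Write
  $\tl c=\tl v+s\tl c_1+s^2\tl c_2$, and put $P=\tl U\tl v$ and $Q=\tl W\tl v$.
  Then $P+Q=\tl c_1$ and $PQ=\tl c_2\tl v$. So $P$ and $Q$ are polynomials of
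  bounded degree, and the unordered pair $\{P,Q\}$ tends to
  $\{U^\circ v^\circ,W^\circ v^\circ\}$. Now $\tl v+sP$ divides $\tl b$, whereas
  $1+sW^\circ$ does not divide $b^\circ$, by Step~1. Hence
  $P\to U^\circ v^\circ$.

  In particular $P$ has a term of degree at most $C$. All exponents of $PQ$ lie
  in $[K,K+C]$, so $t^{K-C}$ divides $Q$, and $\deg P\le2C$. Consider
  \[
    \tl f_{(1)}=\tl U\tl G+t^{-N}\tl G\,t^N\tl W .
  \]
  After multiplication by $\tl v^3$ both summands have polynomial coefficients.
  The first has degree at most $2C+3e$, and the second is divisible by
  $t^{K-C-2}=t^{2C+3e+1}$. By the definition of $\cW$, $\tl f_{(1)}$ is also the
  sum of a part of degree at most $C$ and a part divisible by $t^{K-2}$. The two
  decompositions must agree. Put $\tl V=t^{-K}\tl W$. We have shown that
  \begin{equation}\label{eq:three}
    \tl U\tl G,\qquad \tl G\,t^{N+K}\tl V,\qquad \tl U\tl V\tl v
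  \end{equation}
  have polynomial coefficients, and involve only monomials that occur, for some
  parameters with $F(z)=0$, in the corresponding expressions formed from $U$,
  $V$ and $G$.

  \emph{Step 3: blocks.} Take the adjoint of the middle expression in
  \eqref{eq:three}. We find that all exponents of $t$ in $\tl U\tl G$ and
  $\tl V\tl G^\dagger$ lie in $L\ZZ+[-4,d+e]$. The polynomial $\tl v$ has lowest
  exponent $o$ and degree $e$. So $\tl G$ and $\tl G^\dagger$ are still
  primitive, and their coefficients satisfy B\'ezout identities with multipliers
  of degree at most $e$. It follows that $\tl U$ and $\tl V$ are Laurent
  polynomials with exponents in $L\ZZ+[-4,d+2e]$. By Step~2 they tend to
  $U^\circ$ and $V^\circ$.

  Write $\tl U=\sum\tl U_aq^a$ and $\tl V=\sum\tl V_aq^a$ accordingly. By the
  choice of $L$, the products $\tl U\tl G_i$, $\tl V\tl v$ and $\tl U\tl V\tl v$
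  can be computed block by block. The lowest and highest exponents of
  $\tl U_a\tl v$ now show two things. If the block $U_a$ vanishes whenever
  $F(z)=0$, then $\tl U_a=0$. If $U_a$ involves only one power $t^j$, then
  $\tl U_a\in\RR t^j$. The same holds for $V$.

  \emph{Step 4: the configuration.} The three blocks of $\tl U$ belonging to the
  point $(1,1,1)$ are non-zero constants. Their ratios define $\eps_1$ and
  $\eps_2$. Dividing out the factors $\eps_1,\eps_2$ as in the definition of $U$
  and $V$, we obtain non-zero vectors $\tl\bp^i,\tl\bl^j\in\RR(t)^3$. By Step~3,
  there are real $z$ and $\lambda$ such that each initial $\tl\bp^i$ is a real
  multiple of $\bp^i(z,\lambda t)$.

  If $\langle\bp^i,\bl^j\rangle=0$ identically, then
  $\langle\tl\bp^i,\tl\bl^j\rangle=0$, by \eqref{eq:incidence} and
  \eqref{eq:three}. We now follow the construction. Each new vector is
  orthogonal to two earlier ones whose cross product is non-zero, so it is an
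  $\RR(t)$-multiple of the expected vector. The multiplier is real, by Step~3
  applied to the coordinate $\pm1$. This defines $\eta$ and $\eta'$, and shows
  that $\tl U=U$ and $\tl V=V$ at the parameters found. These parameters
  converge because $\tl U$ and $\tl V$ do.

  The middle block of the point $(1,F,0)$ vanishes by Step~3, so $F(z)=0$.
  Finally, for $\mu\in\cT_i$, the left side of \eqref{eq:test} is, up to a
  non-zero factor, a coefficient of $\tl U\tl G$. The corresponding coefficient
  of $UG$ is identically zero. Hence \eqref{eq:test} holds, and
  $\tl G\in\cG(z,\lambda)$.
\end{proof}

\section{Operators of Order Two}\label{sec:two}

The operator $c\D^2+b\D+a$ is reducible over $\CC(t)$ exactly when it has a
right factor $\D-r$ with $r\in\CC(t)$, that is, when
\begin{equation}\label{eq:riccati}
  c\,(r'+r^2)+br+a=0 .
\end{equation}
We need to pass to the limit in this equation with no bound on $\deg r$.

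\begin{lemma}\label{lem:limit}
  Let $f_n=c_n\D^2+b_n\D+a_n$ have bounded degree and tend to $f=c\D^2+b\D+a$,
  where $c\ne0$. Suppose that $f_n$ has the right factor $\D-r_n$, with
  $r_n\in\CC(t)$. Then the following hold along a subsequence.
  \begin{itemize}
  \item[(i)] There is a non-zero solution $y$ of $f$ such that $r=y'/y$ is
    single-valued and meromorphic on $\{c\ne0\}$, and $r_n\to r$ locally
    uniformly there, away from the poles of $r$.
  \item[(ii)] Let $\zeta$ be a simple root of $c$ with
    $\operatorname{Re}(1-b(\zeta)/c'(\zeta))>0$, at which $r$ extends
    holomorphically. Then, for large $n$, $r_n$ is holomorphic on a fixed disc
    around $\zeta$, and $r_n\to r$ uniformly on it.
  \end{itemize}
\end{lemma}

\begin{proof}
  At an ordinary point of $f$, choose solutions $y_n$ with $y_n'=r_ny_n$ whose
  initial vectors $(y_n,y_n')$ have norm one. Along a subsequence these vectors
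  converge. Then $y_n$ converges to a non-zero solution $y$ along every path in
  $\{c\ne0\}$. Since each $r_n$ is single-valued, so is $y'/y$.

  For (ii), take a small disc around $\zeta$. It contains exactly one root
  $\zeta_n$ of $c_n$, which is simple. By \eqref{eq:riccati} every pole of $r_n$
  in the disc is simple, with residue $1$ or $1-b_n(\zeta_n)/c_n'(\zeta_n)$. The
  real parts of these residues are bounded below by a positive constant. Their
  sum tends to $0$, by (i) applied on the boundary circle. So there are no
  poles, and the maximum principle completes the proof.
\end{proof}

\subsection{A Core with Many Integrality Conditions}

Let $p_j=j+1$ for $1\le j\le k$. For an integer $m>2$, chosen below, put
\begin{gather*}
  R=\frac{m}{1-t}-\sum_{j=1}^k
  \frac{t+p_j(p_j+\xi_j)}{(p_j^2-t)((p_j+\xi_j)^2-t)}=\frac AB,\\
  B=(1-t)\prod_{j=1}^k(p_j^2-t)((p_j+\xi_j)^2-t).
\end{gather*}
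The numerator $A$ has leading term $(m+k)t^{2k}$. With $\sigma=\sqrt t$, let
\[
  \phi=\exp\Bigl(2\int_0^\sigma R(x^2)\,dx\Bigr)
  =\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^m\prod_{j=1}^k
  \Bigl(\frac{(p_j+\xi_j+\sigma)(p_j-\sigma)}
  {(p_j+\xi_j-\sigma)(p_j+\sigma)}\Bigr)^{1/\xi_j}.
\]
When $\xi_j=0$ the $j$th factor is $\exp(-2\sigma/(p_j^2-\sigma^2))$. Define
\begin{gather*}
  G_{\xi,\alpha,\beta}=v\D^2+\beta u\D-\alpha^2A^3,\\
  v=4tAB^2,\qquad u=2AB^2-4tA'B^2+4tABB'.
\end{gather*}

For $\beta=1$ and $\alpha\neq0$ this is the equation
$y''-(w'/w)y'-\alpha^2w^2y=0$ with $w=R/(2\sigma)$, and its solutions are
spanned by $\phi^{\pm\alpha/2}$. Since $\phi(-\sigma)=1/\phi(\sigma)$, their sum
and difference are eigenvectors of the monodromy around $t=0$, with eigenvalues
$1$ and $-1$. So the only logarithmic derivatives of solutions that are
single-valued around $0$ are
\begin{equation}\label{eq:rpm}
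  r_\pm=\frac{\alpha R}{2\sigma}
  \Bigl(\frac{\phi^\alpha-1}{\phi^\alpha+1}\Bigr)^{\pm1}.
\end{equation}
Let $r^\circ_\pm$ be these functions for $G^\circ=G_{0,1,1}$. They are
meromorphic on $|t|<4$. They are transcendental over $\CC(t)$, because $\phi$
then has essential singularities.

We choose $m$ so that, at $\xi=0$,
\begin{equation}\label{eq:m}
  A \text{ is squarefree and prime to } tB,\qquad
  \phi\ne\pm1\text{ at the roots of }A .
\end{equation}
All but finitely many $m$ will do. At $\xi=0$ the polynomial $A$ is prime to
$B$, and its roots are the solutions of $T(t)=m$ for a non-constant rational
function $T$ that does not depend on $m$. We avoid the critical values of $T$,
the value $T(0)$, and the values of $T$ at the zeros of $\sum1/(p_j^2-t)$. At a
root of $A$ the number $\phi$ then has the form $x_1e^{x_2}$ with $x_1,x_2$
algebraic and non-zero. It is transcendental by the Hermite--Lindemann theorem.

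Take $\cB_2=\{v\}$, $\cB_1=\{u\}$, $\cB_0=\{A^3\}$, $o=1$, $e=6k+3$,
$\kappa^\circ=1$ and
\[
  G=\kappa\bigl(v(\lambda t)\D^2+\lambda u(\lambda t)\D
  -\lambda^2A(\lambda t)^3\bigr).
\]
This is a core. The operator $G^\circ$ is primitive because $u=-v'\ne0$ at the
roots of $A$. Its adjoint is $v\D^2+(2v'-u)\D+(v''-u'-A^3)$. The middle
coefficient is non-zero at the roots of $tA$. At a root of $B$ the last
coefficient is $A(4tB'^2-A^2)$. This equals $-A^3$ at the double roots and
$(4-m^2)AB'^2$ at $t=1$, so it is non-zero.

\begin{lemma}\label{lem:core}
  Let $(\xi,\alpha,\beta)$ be real and near $(0,1,1)$. If $G_{\xi,\alpha,\beta}$
  is reducible over $\CC(t)$, then $\alpha=\beta=1$ and every $\xi_j$ is the
  reciprocal of an integer. Conversely, these conditions make it reducible over
  $\RR(t)$.
\end{lemma}

\begin{proof}
  Under the stated conditions $\phi\in\RR(\sigma)$. As $r_+$ is even in
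  $\sigma$, it lies in $\RR(t)$.

  For the first assertion, take any sequence of reducible operators with
  $(\xi,\alpha,\beta)\to(0,1,1)$. It suffices to verify the conditions along a
  subsequence. Apply Lemma~\ref{lem:limit}. The limit $r$ is one of
  $r^\circ_\pm$. Let $\zeta$ be a root of $A$ at $\xi=0$. By \eqref{eq:rpm} and
  \eqref{eq:m}, $r$ has a simple zero at $\zeta$, and $1-u/v'=2$ there. So $r_n$
  is holomorphic at the nearby root $\zeta_n$ of $A$, and $r_n'(\zeta_n)\ne0$.
  Equation \eqref{eq:riccati} at $\zeta_n$ gives $r_n(\zeta_n)=0$. Its
  derivative at $\zeta_n$ then gives $(1-\beta)v'(\zeta_n)r_n'(\zeta_n)=0$.
  Hence $\beta=1$.

  Now \eqref{eq:rpm} shows that $\phi^\alpha$ is rational in $\sigma$. So
  $2\alpha R(\sigma^2)$ has only simple poles, with integer residues. The
  residue at $\sigma=1$ is $-\alpha m$, which forces $\alpha=1$. The pole at
  $\sigma=p_j$ is double if $\xi_j=0$, and has residue $1/\xi_j$ otherwise.
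\end{proof}

\subsection{A Gap Theorem}

Gap theorems for sparse polynomials \citep{Len99,KalKoi05} say that a factor of
small degree must, apart from known exceptions, divide each of the widely
separated parts of a polynomial. We need a statement of this kind with no bound
on the degree of the factor. It comes from the transcendence of $r^\circ_\pm$.
We use the family \eqref{eq:Psi} for the core above, with $\eta_i=\eta_j'=1$ at
the base point.

\begin{lemma}\label{lem:gap}
  If $N$ is large enough, then for every $\tl f\in\cW$ near $f^\circ$ that is
  reducible over $\CC(t)$, both $\tl f$ and $\tl f^\dagger$ have $s$-content.
\end{lemma}

\begin{proof}
  In this proof $U,W,X,Y,v$ take their base values, and $O(1)$ denotes a bound
  independent of $N$. Note that $U$, $W$ and $E$ do not depend on $N$.

  Call a root $\zeta$ of $X=1+t^NU$ \emph{good} if it is simple, $|\zeta|\le3$,
  and it is neither a root of $vY$ nor a pole of $r^\circ_\pm$. Apply Rouch\'e's
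  theorem on a circle of radius between $2$ and $3$ that avoids the roots of
  $U$. For large $N$ it gives at least $N$ roots of $X$ with $|\zeta|\le3$.
  Multiple roots of $X$ are roots of $NU+tU'$, and have total multiplicity at
  most $2\deg U$. Common roots of $X$ and $Y$ are roots of $U-W$. So there are
  at least $N-O(1)$ good roots.

  Fix $N$, and suppose that reducible operators $f_n=c_n\D^2+b_n\D+a_n$ without
  $s$-content tend to $f^\circ$. With a new variable $x$, the resultant
  \[
    H_n(t,x)=\Res_s(c_n,\;b_nx+a_n),
  \]
  taken with both degrees equal to two, is then non-zero. It has degree at most
  $4E$ in $t$ and at most $2$ in $x$. Scale it to have norm one and pass to a
  subsequence, so that $H_n\to H\ne0$ and Lemma~\ref{lem:limit} applies. Since
  $f^\circ=XG^\circ Y$, the limit of the $r_n$ is $r=r^\circ_\pm-Y'/Y$ for one
  choice of sign.

  Let $\zeta$ be a good root. It is a simple root of $c^\circ$, we have
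  $b^\circ(\zeta)=0$, and $r$ is holomorphic at $\zeta$. By
  Lemma~\ref{lem:limit}(ii) and \eqref{eq:riccati}, $b_nr_n+a_n$ vanishes at the
  root $\zeta_n$ of $c_n$ near $\zeta$. Hence $H_n(\zeta_n,r_n(\zeta_n))=0$, and
  in the limit $H(\zeta,r(\zeta))=0$.

  Because $\zeta^N=-1/U(\zeta)$, the function $Y'/Y$ agrees at $\zeta$ with
  \[
    \chi(t)=\frac{tW'+NW}{t\,(W-U)} .
  \]
  So $\widehat H(t,x)=t^2(W-U)^2H(t,x-\chi(t))$ is a non-zero polynomial of
  degree $O(1)$, and $\widehat H(t,r^\circ_\pm(t))$ vanishes at every good root.

  By transcendence this function is not identically zero. It lies in a
  finite-dimensional space of meromorphic functions on $|t|<4$ that does not
  depend on $N$. A non-zero member of such a space has $O(1)$ zeros in
  $|t|\le3$. To see this, clear the poles in a slightly larger disc, and use
  Hurwitz's theorem and the compactness of the unit sphere. For large $N$ we
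  have a contradiction.

  The adjoint $\tl f^\dagger$ is also reducible, and is near
  $Y(G^\circ)^\dagger X$. The solutions of $(G^\circ)^\dagger$ are those of
  $G^\circ$ multiplied by $v^{-1}\exp\int u/v$. So the same argument applies,
  with $X$ and $Y$ exchanged and $r^\circ_\pm$ replaced by
  $r^\circ_\pm+(u-v')/v$. (One multiplies the coefficients by $t^2$ before
  forming the resultant.)
\end{proof}

\begin{theorem}[Universality in Order Two]\label{thm:two}
  For every $F$ and $\omega$ there is a space $\cW$, spanned by monomials
  $t^j\D^i$ with $i\le2$, whose reducible members of order two model
  $(F,\omega)$.
\end{theorem}

\begin{proof}
  Choose $N$ as in Lemma~\ref{lem:gap}. We have checked (M1). Since $X$ and $Y$
  are units of $\RR(t)[\D]$, (M2) follows from Lemma~\ref{lem:core}.

  Let $\tl f\in\cW$ be reducible and near $f^\circ$. By Lemma~\ref{lem:gap} and
  Proposition~\ref{prop:rigid}, $\tl f=X\tl GY$ with $F(z)=0$ and
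  $\tl G\in\cG(z,\lambda)$. Thus
  \[
    \tl G=\kappa\bigl(v(\lambda t)\D^2+\beta\lambda u(\lambda t)\D
    -\alpha^2\lambda^2A(\lambda t)^3\bigr)
  \]
  with $\kappa,\alpha,\beta\to1$ as $\tl f\to f^\circ$. This operator is
  reducible, and rescaling $t$ turns it into a multiple of
  $G_{\xi,\alpha,\beta}$. By Lemma~\ref{lem:core}, $\alpha=\beta=1$ and
  $z\in\Lambda_F$. This is (M3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}, and of Theorem~\ref{thm:C} for
  $\rad$]
  If all coordinates of $f\in\cW$ are non-zero, then $\cW_{\rm supp}(f)=\cW$. So
  Theorem~\ref{thm:C} follows from Theorem~\ref{thm:two} and
  Propositions~\ref{prop:number} and~\ref{prop:factor}. Take a rational $f$ in
  the resulting open set. Since $A(0)\ne0$ we have $1\in\cW$, and adding a small
  rational constant makes $f$ primitive. Clearing denominators multiplies
  $\rad(f)$ by an integer.
\end{proof}

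\section{Operators of Degree One and Common Right Divisors}\label{sec:one}

We now turn to perturbations in $\cW_{\deg}$. For polynomials $a$ and $b$ put
\[
  \cL\bigl(b(t)\D+a(t)\bigr)=t\,b(\D)-a(\D).
\]
This map is a linear isometry. It turns sparsity in $t$ into sparsity in $\D$,
which a degree structure can express.

\subsection{Factors of an Operator of Degree One}

Let $f=t\,b(\D)-a(\D)$, where $\deg b=M\ge\deg a$ and $a,b,b'$ have no common
root. The \emph{index} of a simple root $\zeta$ of $b$ is $a(\zeta)/b'(\zeta)$,
the residue of $a/b$ there. Let $n_+$ and $n_-$ be the numbers of simple roots
whose index is a non-negative integer and a negative integer, respectively. An
\emph{exponential polynomial} is an element of
$\bigoplus_\zeta\CC[t]e^{\zeta t}$.

The next lemma is a form of the classical Laplace method. Its proof uses
Kashiwara's lemma \citep[see][]{Cou95}, with the roles of $t$ and $\D$
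exchanged.

\begin{fact}\label{fact:kash}
  A $\CC[t][\D]$-module that is torsion over $\CC[\D]$ is a direct sum of
  modules of the form $\CC[t]e^{\zeta t}$.
\end{fact}

\begin{lemma}\label{lem:laplace}
  With this notation the following hold.
  \begin{itemize}
  \item[(i)] The exponential polynomial solutions of $f$ form a space of
    dimension $n_+$. It is the solution space of a right factor of $f$, which is
    real if $f$ is real. A root $\zeta$ of integer index $n\ge0$ contributes a
    solution $p(t)e^{\zeta t}$ with $\deg p=n$.
  \item[(ii)] If $h\in\CC(t)[\D]$ is a right factor of order $D$ and $M-D>n_-$,
    then $h$ has $D$ independent exponential polynomial solutions. In particular
    $n_+\ge D$.
  \item[(iii)] If $n_++n_-=M-1$, then $f$ is a product of first-order factors
    over $\CC(t)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  We have
  \[
    f(t^ne^{\zeta t})=\bigl(b(\zeta)t^{n+1}+(nb'(\zeta)-a(\zeta))t^n
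    +\text{lower terms}\bigr)e^{\zeta t}.
  \]
  This triangular action gives the solutions in (i), and their Wronskian gives
  the factor. The adjoint is $f^\dagger=t\,b(-\D)-(a+b')(-\D)$. In the same way,
  its exponential polynomial solutions are spanned by one function
  $p(t)e^{-\zeta t}$ for each root $\zeta$ of negative integer index.

  For (ii), let $A_1=\CC[t][\D]$ and $\cM=A_1/A_1f$. Let $\cN$ be the kernel of
  the map $\cM\to\CC(t)[\D]/\CC(t)[\D]h$. Over $\CC[t]$, the modules $\cN$ and
  $\cM/\cN$ have ranks $M-D$ and $D$. Over $\CC[\D]$ the module $\cM$ has rank
  one, because $f$ has degree one in $t$. So Fact~\ref{fact:kash} applies to
  $\cN$ or to $\cM/\cN$.

  Suppose it applies to $\cN$. Then the kernels of the maps $\D-\zeta$ on $\cM$
  have total dimension at least $M-D$. By the snake lemma, the kernel of
  $\D-\zeta$ on $\cM$ is isomorphic to the kernel of right multiplication by $f$
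  on $A_1/(\D-\zeta)A_1$. Taking adjoints, this is the kernel of $f^\dagger$ on
  $\CC[t]e^{-\zeta t}$. Hence $M-D\le n_-$, contrary to assumption. So $\cM/\cN$
  is a direct sum of $D$ modules $\CC[t]e^{\zeta t}$. The images of the
  generator $1$ under the $D$ projections are independent solutions of $h$.

  In (iii), each root $\zeta$ of integer index makes $\CC(t)e^{\zeta t}$ a
  quotient or a submodule of $\CC(t)\otimes\cM$. These $M-1$ modules are
  pairwise non-isomorphic. By the Jordan--H\"older theorem all composition
  factors have dimension one.
\end{proof}

\subsection{Universality in Degree One}

Again let $p_j=j+1$. Define $u$ and $v$ by
\begin{gather*}
  v=2(t^2-1)\prod_{j=1}^k(t-p_j)(t-p_j-\xi_j),\\
  \frac uv=\frac2{t-1}+\frac{1/2}{t+1}
  +\sum_{j=1}^k\frac1{(t-p_j)(t-p_j-\xi_j)} .
\end{gather*}
Take $\cB_1=\{v\}$, $\cB_0=\{u,v\}$, $o=0$, $e=2k+2$, $\kappa^\circ=(1,0)$ and
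\[
  G=\kappa_1\bigl(v(\lambda t)\D+\lambda u(\lambda t)\bigr)
  +\kappa_2v(\lambda t).
\]
At $\xi=0$ both $u$ and $v'-u$ are prime to $v$, so this is a core of order one.
The family \eqref{eq:Psi} is $\Psi=b\D+a$, with
\begin{equation}\label{eq:ab}
  b=\kappa_1XYv(\lambda t),\qquad
  \frac ab=\frac{Y'}{Y}+\frac{\lambda u(\lambda t)}{v(\lambda t)}
  +\frac{\kappa_2}{\kappa_1}.
\end{equation}

Fix $N>4E+2$. Choose the base value of the $\eta_i$, and then that of the
$\eta'_j$, so that $X^\circ Y^\circ$ is squarefree and prime to $v^\circ$. Each
choice excludes finitely many values. The top coefficients of $U$, $V$ and $v$
do not vanish at the base point. So $M=\deg b^\circ$ is the largest exponent of
$t$ in $\cW$. Put
\[
  D=M-k-1=\deg X^\circ+\deg Y^\circ+k+1 .
\]
Because of the parameter $\kappa_2$, if $t^j\D\in\cW$ then $t^j\in\cW$.
Therefore
\begin{equation}\label{eq:deg}
  \cL(\cW)=\cW_{\deg}(f)\quad
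  \text{whenever all coordinates of $f\in\cL(\cW)$ are non-zero.}
\end{equation}

\begin{theorem}[Universality in Degree One]\label{thm:one}
  Each of the following sets models $(F,\omega)$, where all operators have
  order $M$:
  \begin{itemize}
  \item[(i)] the members of $\cL(\cW)$ with a right factor of order $D$;
  \item[(ii)] the members of $\cL(\cW)$ that are products of first-order factors
    over $\CC(t)$;
  \item[(iii)] the pairs in $\cL(\cW)^2$ with a common right factor of order
    $D$.
  \end{itemize}
\end{theorem}

\begin{proof}
  For (i) and (ii) we use the map $\cL\Psi$, which satisfies (M1). Let
  $z\in\Lambda_F$ and let $(z,\gamma)$ be near $\theta^\circ$. By \eqref{eq:ab}
  the indices are $0$ at the roots of $X$, $1$ at the roots of $Y$, and $2$,
  $1/2$ and $\pm1/\xi_j$ at the other roots of $b$. So $n_+=D$ and $n_-=k$, and
  Lemma~\ref{lem:laplace} gives (M2) in both cases.

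  For (M3), let $\tl b\D+\tl a\in\cW$ be near $\Psi(\theta^\circ)$, and suppose
  that its image under $\cL$ has a right factor of order $D$ over $\CC(t)$. This
  covers both cases. The indices near the simple roots of $b^\circ$ are close to
  $0$, $1$, $2$ or $1/2$. At a double root $p_j$ of $b^\circ$ we have
  $a^\circ(p_j)\ne0$. If this root splits, the two indices are large in absolute
  value. Their sum is a contour integral of $\tl a/\tl b$, and is bounded. So
  the roots near $p_j$ contribute at most one to $n_+$ and at most one to $n_-$.
  Hence
  \[
    n_-\le k<M-D,\qquad n_+\le D .
  \]

  Lemma~\ref{lem:laplace}(ii) now forces $n_+=D$. So the indices near the roots
  of $X^\circ$, near those of $Y^\circ$, and near $t=1$ are exactly $0$, $1$ and
  $2$. Moreover, there is a simple root of integer index near every $p_j$.

  Thus $\tl b$ has at least $N$ distinct roots in common with $\tl a$, and at
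  least $N$ in common with $\tl b'-\tl a$. In the notation of \eqref{eq:lift},
  these are roots of $\Res_s(\tl b,\tl a)$ and
  $\Res_s(\tl b,t(\tl b'-\tl a))$, respectively. Both resultants have degree at
  most $4E+2<N$, so both are zero. This says that $\tl b\D+\tl a$ and its
  adjoint have $s$-content. By Proposition~\ref{prop:rigid} it equals $X\tl GY$,
  where $F(z)=0$ and
  \[
    \tl G=\kappa_1\bigl(v(\lambda t)\D+\alpha\lambda u(\lambda t)\bigr)
    +\kappa_2v(\lambda t),\qquad (\kappa_1,\kappa_2,\alpha)\to(1,0,1).
  \]
  The index near $t=1$ is $2\alpha$, so $\alpha=1$. The roots near $p_j$ are
  simple, with indices $\pm1/\xi_j$, so $z\in\Lambda_F$. This proves (M3).

  For (iii) we use the map $(\cL\Psi,\nu\cL\Psi)$, with one more parameter $\nu$
  of base value $1$. Conditions (M1) and (M2) are clear. Let
  $f_i=t\,b_i(\D)-a_i(\D)$, for $i=1,2$, be near the base point and have a
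  common right factor $h$ of order $D$. By the above and
  Lemma~\ref{lem:laplace}, $h$ kills every exponential polynomial solution of
  $f_1$. One of these is $p(t)e^{\zeta t}$ with $\deg p=1/|\xi_1|\ge2M$. The
  operator $b_2(\D)f_1-b_1(\D)f_2$ kills this function, has constant
  coefficients, and has order at most $2M$. It is therefore zero, which means
  that
  \[
    b_1(a_2+b_2')=b_2(a_1+b_1').
  \]
  The polynomials $b_i$ and $a_i+b_i'$ are coprime, because they are at the base
  point. So $f_2=\nu f_1$ for a real $\nu$ near $1$, and (M3) follows from
  case~(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}, and of the rest of
  Theorem~\ref{thm:C}]
  Theorem~\ref{thm:C} follows from Theorem~\ref{thm:one}, \eqref{eq:deg}, and
  Propositions~\ref{prop:number} and~\ref{prop:factor}. Clearing denominators at
  a rational point of the open set gives Theorem~\ref{thm:B}, except for
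  coprimality. A pair has a non-trivial GCRD exactly when its differential
  Sylvester matrix is singular \citep[Section~2]{GHK20}. This is an algebraic
  condition on $\cL(\cW)^2$. It fails at the pairs $(f,f+1)$, which lie in
  $\cL(\cW)^2$ because $v^\circ(0)\ne0$. So the open set contains a rational
  pair with $\gcrd(f,g)=1$.
\end{proof}

We close with a consequence for certification.

\begin{corollary}\label{cor:cert}
  Fix an input as in Theorem~\ref{thm:A} or~\ref{thm:B}, and let $\delta$ be its
  non-computable distance.
  \begin{itemize}
  \item[(i)] If an algorithm lists rational lower bounds for $\delta$, then
    their supremum is strictly less than $\delta$.
  \item[(ii)] No computable function of $n$ bounds the degree in $t$ of the
    factors needed to reach distance $\delta+1/n$.
  \end{itemize}
\end{corollary}

\begin{proof}
  If the degrees of the factors are bounded, the admissible operators form a
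  semialgebraic set, and quantifier elimination computes the distance to it.
  These distances decrease to $\delta$ as the bound grows. If (i) or (ii)
  failed, $\delta$ would be computable.
\end{proof}

\section{Conclusion}

Exact factorization of differential polynomials is decidable, and approximate
factorization of commutative polynomials is computable. We have shown that the
combination of the two is not, once perturbations respect the support or the
degree structure of the input in the sense of the Main Problem. In particular,
analogues of the lower bounds of \citet{KalMay03} cannot always be refined to
the true structured radius, and no algorithm finds the global infimum of
\eqref{eq:Phi} in general. Local methods, such as the Newton iteration of
\citet{GHK20}, work with a fixed degree in $t$ for the factor and are not
affected. By Corollary~\ref{cor:cert}, a degree that suffices for a given
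accuracy cannot in general be computed from the input.

Our examples have very large degree or order, and the proofs depend on their
zero coefficients. We do not know whether these distances are computable when
every coefficient up to a uniform degree bound may change. Nor do we know
whether Theorem~\ref{thm:A} remains true, in some order, with $\cW_{\deg}$ in
place of $\cW_{\rm supp}$. It would also be interesting to settle the
corresponding questions for shift and $q$-difference operators.

\begin{thebibliography}{99}

\bibitem[Abramov(2010)]{Abr10}
S.~A. Abramov. On an undecidable problem related to difference equations with
parameters. \emph{Programming and Computer Software}, 36, 2010.

\bibitem[Beke(1894)]{Beke94}
E.~Beke. Die Irreducibilit\"at der homogenen linearen Differentialgleichungen.
\emph{Math. Ann.}, 45, 1894.

\bibitem[Bostan et~al.(2021)]{BRS21}
A.~Bostan, T.~Rivoal, and B.~Salvy. Explicit degree bounds for right factors of
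linear differential operators. \emph{Bull. London Math. Soc.}, 53, 2021.

\bibitem[Boucher(1999)]{Bou99}
D.~Boucher. About the polynomial solutions of homogeneous linear differential
equations depending on parameters. In \emph{Proc. ISSAC}, 1999.

\bibitem[Chyzak et~al.(2022)]{CGM22}
F.~Chyzak, A.~Goyer, and M.~Mezzarobba. Symbolic-numeric factorization of
differential operators. In \emph{Proc. ISSAC}, 2022.

\bibitem[Coutinho(1995)]{Cou95}
S.~C. Coutinho. \emph{A Primer of Algebraic $D$-Modules}. Cambridge University
Press, 1995.

\bibitem[Feng et~al.(2024)]{FGL24}
R.~Feng, Z.~Guo, and W.~Lu. Hilbert's irreducibility theorem for linear
differential operators. arXiv:2403.13228, 2024.

\bibitem[Giesbrecht et~al.(2020)]{GHK20}
M.~Giesbrecht, J.~Haraldson, and E.~Kaltofen. Computing approximate greatest
common right divisors of differential polynomials. \emph{Found. Comput. Math.},
20, 2020. arXiv:1701.01994.

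\bibitem[Grigoriev(1990)]{Gri90}
D.~Yu. Grigoriev. Complexity of factoring and calculating the GCD of linear
ordinary differential operators. \emph{J. Symbolic Comput.}, 10, 1990.

\bibitem[Kaltofen(2000)]{Kal00}
E.~Kaltofen. Challenges of symbolic computation: my favorite open problems.
\emph{J. Symbolic Comput.}, 29, 2000.

\bibitem[Kaltofen and Koiran(2005)]{KalKoi05}
E.~Kaltofen and P.~Koiran. On the complexity of factoring bivariate supersparse
(lacunary) polynomials. In \emph{Proc. ISSAC}, 2005.

\bibitem[Kaltofen and May(2003)]{KalMay03}
E.~Kaltofen and J.~May. On approximate irreducibility of polynomials in several
variables. In \emph{Proc. ISSAC}, 2003.

\bibitem[Kaltofen et~al.(2006)]{KYZ06}
E.~Kaltofen, Z.~Yang, and L.~Zhi. Approximate greatest common divisors of
several polynomials with linearly constrained coefficients and singular
polynomials. In \emph{Proc. ISSAC}, 2006.

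\bibitem[Karmarkar and Lakshman(1998)]{KarLak98}
N.~K. Karmarkar and Y.~N. Lakshman. On approximate GCDs of univariate
polynomials. \emph{J. Symbolic Comput.}, 26, 1998.

\bibitem[Lenstra(1999)]{Len99}
H.~W. Lenstra, Jr. Finding small degree factors of lacunary polynomials. In
\emph{Number Theory in Progress}, volume~1. De Gruyter, 1999.

\bibitem[Matiyasevich(1993)]{Mat93}
Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[Mn\"ev(1988)]{Mne88}
N.~E. Mn\"ev. The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties. In \emph{Topology and
Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346. Springer, 1988.

\bibitem[Singer(1993)]{Sin93}
M.~F. Singer. Moduli of linear differential equations on the Riemann sphere with
fixed Galois groups. \emph{Pacific J. Math.}, 160, 1993.

\bibitem[Specker(1949)]{Spe49}
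E.~Specker. Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{J. Symbolic
Logic}, 14, 1949.

\bibitem[Vakil(2006)]{Vak06}
R.~Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces.
\emph{Invent. Math.}, 164, 2006.

\bibitem[van~der Hoeven(2007)]{vdH07}
J.~van~der Hoeven. Around the numeric-symbolic computation of differential
Galois groups. \emph{J. Symbolic Comput.}, 42, 2007.

\bibitem[van Hoeij(1997)]{Hoe97}
M.~van Hoeij. Factorization of differential operators with rational functions
coefficients. \emph{J. Symbolic Comput.}, 24, 1997.

\end{thebibliography}

\end{document}
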